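# The Space Exponent of Euclidean k-Center over Sliding Windows for Fixed k and Large Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Euclidean $k$-center problem over sliding windows, we must cover the last $N$ points of a stream in $\mathbb R^d$ by $k$ congruent balls of nearly minimum radius. We study the space needed for a $(1+\epsilon)$-approximation when $k$ and $d$ are constants and all non-zero distances lie in a known range $[1,\alpha]$.

For one center, roughly $(1/\epsilon)^{d/2}$ points per scale suffice. For two or more centers, the known algorithms keep a grid of $(1/\epsilon)^d$ points per scale.

We show that, for each fixed $k$ and $d\to\infty$, the optimal exponent of $1/\epsilon$ is $(1-2^{-k}+o(1))\,d$. For every $\eta>0$ and all sufficiently large $d$, we give a randomized algorithm that is always correct and uses $O(\epsilon^{-(1-2^{-k}+\eta)d}\log\alpha)$ words in expectation. For all $k\le d$, every randomized algorithm needs $\Omega(\epsilon^{-d+(d-k)/2^k}\log\alpha)$ bits when $N$ and $\alpha$ are large enough. The same asymptotic exponent holds for the size of static coresets. For $k\ge d$, the sliding window exponent is exactly $d$.

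## 1 Introduction and problem statement

The $k$-center problem asks for $k$ congruent balls of minimum radius that cover a point set. On large inputs it is usually solved on a *coreset*, a small subset on which every choice of centers has almost the same cost as on the whole input.

In the sliding window model, the points arrive one at a time and only the last $N$ of them count. The size of the coreset then governs the memory of the algorithm.

This paper asks how that memory depends on the accuracy $\epsilon$.

### 1.1 Previous Work

**Coresets in the static setting.** For $k=1$, the $\epsilon$-kernels of Agarwal, Har-Peled and Varadarajan [1], as improved by Chan [5], give coresets of size $O(\epsilon^{-(d-1)/2})$. The saving over a grid comes from convexity, which a union of two balls lacks. For $k\ge2$ the standard coreset is a grid of $O(k\epsilon^{-d})$ points [2]. Zarrabi-Zadeh [17] maintains a summary of this size under insertions. We know of no smaller exponent for any $k\ge2$.

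**Algorithms in the sliding window model.** Chan and Sadjad [6] approximate the diameter within $1+\epsilon$ with exponent $(d+1)/2$. Cohen-Addad et al. [8] gave a $(6+\epsilon)$-approximation for metric $k$-center. Kim [13] improved the factor in Euclidean space and gave a $(1+\epsilon)$-approximation in fixed dimension. Pellizzoni et al. [16] and de Berg et al. [10] treat do bling metrics, also with grid-like coresets.

Giliberti et al. recently found the limiting factors for general metrics [11] and for one center in high dimension [12]. Those results concern constant approximation factors.

**Lower bounds.** De Berg et al. [9,10] prove lower bounds for restricted deterministic algorithms. They obtain exponent $d$ when $k$ is large compared with $d$, using the $L_\infty$-metric in the sliding window case. This leaves open what happens for a few centers in many dimensions.

### 1.2 Detailed Comparison with [13]

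Kim's algorithm for low dimension covers each optimal ball by balls of radius about $\epsilon r^*$, where $r^*$ is the optimal radius, and keeps one representative for each. Every point is then close to a stored point. This requires exponent at least $d$.

We ask for less. Near a point $p$, the distances to $k$ centers are determined by $k$ linear functions of the lifted point $(p,|p|^2)$. So $p$ can be discarded if every flat of codimension $k$ through its lift passes near the lift of a newer point. The question becomes how many points can fail this test.

We answer it with the high-low method, which goes back to Roth's work on Heilbronn's triangle problem. The closest earlier argument is that of Cohen, Pohoata and Zakharov [7] for points and lines in the plane. From it we take the plan of rescaling boxes of point–flat pairs, recording their sizes in a Lipschitz function, and combining an initial incidence estimate with Fourier analysis. The main new work is the initial estimate for several linear functions at once.

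### 1.3 Our Contribution

Let $\theta(k,d)=d-(d-k)/2^k$ for $k\le d$, and $\theta(k,d)=d$ for $k\ge d$.

- **Upper bound (Theorem 2).** For every $k$ and $\eta>0$, and all $d\ge d_0(k,\eta)$, there are coresets of size $O(\epsilon^{-(1-2^{-k}+\eta)d})$. They can be maintained over a sliding window in expected space larger by a factor $O(\log\alpha)$.
- **Lower bound (Theorem 3).** For all $k$ and $d$, and large enough $N$ and $\alpha$, any randomized sliding window algorithm needs $\Omega(\epsilon^{-\theta(k,d)}\log\alpha)$ bits. For $k\le d$, static coresets need $\Omega(\epsilon^{-(1-2^{-k})d+2})$ points.

So as $d$ grows, the exponents for one, two and three centers are asymptotic to $d/2$, $3d/4$ and $7d/8$. Each further center halves the saving over the grid. For $k\ge d$, the grid is optimal for sliding windows, up to the word size.

We do not compute $d_0$, and the exact exponent for $2\le k<d$ remains open. We optimize space only: the update time is $\epsilon^{-O(kd)}\log\alpha$.

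## 2 Preliminaries

Let $P_N$ be the set of the last $N$ points, which we call *alive*. All non-zero distances lie in $[1,\alpha]$, where $\alpha\ge2$ is known. The stream does not depend on the random choices of the algorithm. A word holds a coordinate, a time, or $O(\log(1/\epsilon))$ bits. In Sections 4 and 5, constants may depend on $k$ and $d$.

Let $\mathrm{cost}(P,C)=\max_{p\in P}\min_{c\in C}|p-c|$, and let $r^*$ be the minimum of $\mathrm{cost}(P_N,C)$ over sets $C$ of $k$ centers. A *$(1+\epsilon)$-approximation* consists of $k$ centers and a radius at most $(1+\epsilon)r^*$ with which they cover $P_N$. A subset $S\subseteq P$ is an *$\epsilon$-coreset* if $\mathrm{cost}(P,C)\le(1+\epsilon)\mathrm{cost}(S,C)$ for all sets $C$ of $k$ centers.

For a matrix, $|\cdot|$ is the Frobenius norm. A *system* $X$ is a finite sequence of pairs $(u_i,E_i)$ with $u_i\in\mathbb R^d$, $E_i\in\mathbb R^{k\times d}$ and $|u_i|,|E_i|\le1$. Put
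$$F_{ij}=E_i(u_j-u_i).$$
Let $m_X$ be the measure on $\mathbb R^k$ that has mass $|X|^{-2}$ at $F_{ij}$ for each $i\le j$. The system is a *$\delta$-ladder* if $|F_{ij}|>\delta$ for all $i<j$.

## 3 The Ladder Problem

In this section we bound the length of a ladder. In outline, we pass to the part of the ladder that is densest relative to the bound we want. There the Fourier transform of $m_X$ decays quickly. We show that $m_X$ has substantial mass near $0$ at a coarse scale, and the decay carries this down to scale $\delta$. A ladder has no such mass, apart from the terms $i=j$.

**Asymptotic notation.** Fix $k$. We work with sequences of systems and a parameter $M$ such that
$$d\to\infty,\qquad \log d=o(\log M),\qquad |X|\le M^{O(d)}.$$
All limits are taken along one non-principal ultrafilter, and we omit the sequence index. Write
$$[Q]=\lim\frac{\log Q}{d\log M}.$$
Factors $M^{O(1)}$ and $d^{O(d)}$ do not affect $[Q]$.

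A subset $Y\subseteq X$ is *large* if $[|Y|]=[|X|]$. Thus we can fix a bounded number of polynomially bounded real parameters to accuracy $M^{-O(1)}$ by passing to a large subset. A bound proved for every sequence of choices holds uniformly, since it applies to the worst choices.

**Boxes.** A *shape* is an invertible $k\times k$ matrix $\Gamma$ whose singular values are at least $1$. Its *depth* is $y(\Gamma)=\lim\log_M|\det\Gamma|$. A *box of type $(x,y)$* is a set
$$\{(u,E):\ |u-u_0|\le M^{-x},\ |\Gamma(E-E_0)|\le1\}\qquad\text{with } y(\Gamma)=y.$$
Define
$$U_X(x,y)=[|X|]-\Big[\max_{B\text{ of type }(x,y)}|X\cap B|\Big].$$
A box of type $(x,y)$ is covered by $M^{ds+o(d)}$ boxes of type $(x+s,y)$, and likewise for type $(x,y+s)$. Hence $U_X$ is non-decreasing and $1$-Lipschitz in each variable, and $U_X(0,0)=0$. Passing to a large subset does not decrease $U_X$.

To *zoom* into a box, we take a subset of it, restrict to a large subset on which $E_0u$ is constant up to $M^{-3}$, and replace $(u,E)$ by $(M^x(u-u_0),\Gamma(E-E_0))$. The resulting system $Y$ has *loss* $\ell=[|X|]-[|Y|]$. A box of $Y$ is a box of $X$, so
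$$F^X_{ij}=M^{-x}\Gamma^{-1}F^Y_{ij}+O(M^{-3}),\qquad U_Y(x',y')\ge U_X(x+x',y+y')-\ell.\tag{1}$$

We need three lemmas. The first two are proved in Appendix A and the third in Appendix B.

**Lemma 1.** *Let $\xi\in\mathbb R^k$ and $T=|\xi|\ge1$. Suppose that every ball of radius $1/T$ contains at most a fraction $f_1$ of the vectors $u_i$, and every unit ball contains at most a fraction $f_2$ of the vectors $E_i^{\mathsf T}\xi$. Then $|\widehat{m_X}(\xi)|^2\le M^{o(d)}T^df_1f_2$.*

**Lemma 2.** *Let $e,g,\gamma>0$ and $0<t\le2$ be constants with $7e<gt$. Let $\Lambda$ be a $k\times k$ diagonal matrix with entries in $[M^t,M^2]$. Suppose that a measure $m$ on $\mathbb R^k$ of mass at most $1$ satisfies*
$$m\{|v|\le M^{-t}\}\ge M^{-de},\qquad |\widehat m(\xi)|\le M^{de}(1+|\xi|)^{-gd}\ \text{ whenever }|\Lambda^{-1}\xi|\le1.$$
*Then $[m\{|\Lambda v|\le M^\gamma\}]\ge-8e/t$.*

**Lemma 3.** *Let $0<g,t\le1$ and $e\ge0$. If $U_X(s,s)\ge(1+g)s-e$ for $0\le s\le2t$, then $[m_X\{|v|\le M^{-t}\}]\ge-16e/g$.*

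**Theorem 1.** *For every $k$ and $\eta>0$ there is $d_0$ with the following property. For each $d\ge d_0$ and all sufficiently small $\delta$, every $\delta$-ladder has length at most $\delta^{-(1-2^{-k}+\eta)d}$.*

*Proof.* Suppose not. Then there are longer ladders $X$ with $d\to\infty$ and $\delta\le e^{-d}$. The points $u_i$ are $\delta$-separated, so $|X|\le(3/\delta)^d$.

Define $M$ by $\delta=M^{\gamma-1}$. For small constants $\gamma,g>0$ and $D=1+g$, we have $[|X|]>D(1-2^{-k})$.

*Choosing a box.* For a matrix $\Lambda$ with singular values $\sigma_1\ge\dots\ge\sigma_k$, put
$$W(\Lambda)=\prod_{l=1}^k\max(1,\sigma_l)^{Dd/2^l}.$$
Choose a box $B$ that maximizes $|X\cap B|/W(M^{1-x}\Gamma^{-1})$ up to a factor $2$. Zoom into $X\cap B$ to obtain $Y$, and let $\Lambda=M^{1-x}\Gamma^{-1}$.

Comparison with the whole system gives $[|Y|]>[W(\Lambda)]\ge0$. By (1), $|\Lambda F^Y_{ij}|\ge M^\gamma/2$ for $i<j$. By maximality, a box of $Y$ with radius $r$ and shape $\Theta$ contains at most a fraction
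$$M^{o(d)}\,W(r\Lambda\Theta^{-1})/W(\Lambda)\tag{2}$$
of $Y$.

After rotations, $\Lambda=\mathrm{diag}(M^{a_1},\dots,M^{a_k})$ with $1\ge a_1\ge\dots\ge a_k$. Rows with $\lim a_l\le0$ contribute only $M^{o(1)}$ to $|\Lambda F^Y_{ij}|$. We delete them, and write $k\ge1$ for the number of remaining rows. Now (2) still holds, $\lim a_k>0$, and $|\Lambda F^Y_{ij}|>M^{\gamma/2}$ for $i<j$. Put $a_{k+1}=0$.

*Fourier decay.* Let $|\Lambda^{-1}\xi|\le1$ and $T=|\xi|=M^s\ge1$. Then $s\le a_1$. By (2), the fraction $f_1$ of Lemma 1 satisfies
$$[f_1]\le-D\sum_{l=1}^k2^{-l}\min(s,a_l).$$

To bound $f_2$, put $\tau=\xi/T$ and $S=I-(1-1/T)\tau\tau^{\mathsf T}$. The elements counted by $f_2$ lie in $M^{o(d)}$ boxes of shape $S^{-1}$. Since $|\Lambda^{-1}\xi|\le1$, all singular values of $\Lambda S$ are at least $1/2$.

Consider a set $R$ of $l$ rows of $\Lambda S$. They span volume at most
$$\prod_{i\in R}M^{a_i}\cdot\Big(T^{-2}+\sum_{i\notin R}\tau_i^2\Big)^{1/2}.$$
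Let $h\le l+1$ be the first positive integer outside $R$. Since $|\tau_i|\le M^{a_i-s}$, the second factor is $O(M^{a_h-s})$. The first factor is at most $M^{a_1+\dots+a_{l+1}-a_h}$.

So, up to a constant, replacing $\Lambda$ by $\Lambda S$ divides the product of the $l$ largest singular values by at least $M^{s-a_{l+1}}$. That product also does not increase. Summation by parts in (2) gives
$$[f_2]\le-D\Big(\sum_{l=2}^{k}2^{-l}\max(0,s-a_l)+2^{-k}s\Big).$$
The two bounds add up to $[f_1f_2]\le-Ds$. Lemma 1 yields $|\widehat{m_Y}(\xi)|\le M^{o(d)}T^{-gd/2}$.

*Initial estimate.* Let $t=\lim a_k/4$, and consider a box of type $(s,s)$ with $s\le2t$. In (2), its radius lowers $[W]$ by $Ds(1-2^{-k})$. Its shape lowers $[W]$ by at least $Ds2^{-k}$. Hence $U_Y(s,s)\ge Ds$, and Lemma 3 gives $[m_Y\{|v|\le M^{-t}\}]=0$.

Lemma 2 now applies with every small $e>0$. It shows that $[m_Y\{|\Lambda v|\le M^{\gamma/2}\}]=0$. But only the pairs $i=j$ contribute to this mass, so it equals $1/|Y|$. This contradicts $[|Y|]>0$. ∎

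## 4 The k-Center Problem

Our algorithm has two parts: a summary of the points in one grid cell, and a rule for choosing the cells. Let $\delta$ be a small constant multiple of $\epsilon$. Let $L\ge1/\delta$ be an integer upper bound on the length of $\delta$-ladders in $\mathbb R^{d+1}$.

**One cell.** Scale the cell to have diameter $1$ and center $0$. Split it into $O(\delta^{-d})$ *subcells* of diameter at most $\delta$. For a point $p$, let $\bar p$ be the center of its subcell, and let $\hat p=(\bar p,|\bar p|^2)$.

Fix a $\delta$-net $\mathcal E$ of the $k\times(d+1)$ matrices of norm at most $1$. We take it from a grid, so it can be enumerated without being stored. A set $Q$ *$e$-dominates* $p$ if for every $E\in\mathcal E$ some $q\in Q$ has $|E(\hat q-\hat p)|\le e$.

Let $b$ be a power of $2$ in $[1/\delta,2/\delta]$. Choose independent hash functions $h_0,\dots,h_{d-1}$ from subcells to $\{1,\dots,b\}$, each uniform and $4bL$-wise independent. As random polynomials over a finite field, they take $O(bL)$ words.

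The *level* of a subcell, and of its points, is the first $j$ with $h_j\ne1$, or $d$ if there is no such $j$. Put $e_j=(2^{d-j}-1)\delta$, so that $e_j=\delta+2e_{j+1}$.

**Algorithm 1** *CellCoreSet*

1. Set $S\gets\emptyset$.
2. For each point $p$ that arrives in the cell:
   - Add $p$ to $S$, and remove any older point of its subcell.
   - For all $j<d$ simultaneously, remove each point of level $j$ that is $(\delta+e_{j+1})$-dominated by the newer points of $S$ of level above $j$.

**Invariant 1.** *Every point $p$ of level at least $j$ seen so far is $e_j$-dominated by the stored points of level at least $j$ that are no older than $p$.*

*Proof.* We use downward induction on $j$. We may assume that $p$ is the newest point of its subcell, has level exactly $j$, and is not stored. Then $j<d$, and $p$ is $(\delta+e_{j+1})$-dominated by newer points of higher level. Apply the induction hypothesis to those points. ∎

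**Lemma 4.** *After each update, the expected size of $S$ is $O(L/\delta)$.*

*Proof.* The expected number of subcells of level $d$ is $O(1)$. Fix $j<d$ and condition on $h_0,\dots,h_{j-1}$.

Take the newest point of each occupied subcell of level at least $j$, and scan these points from newest to oldest. Start with $Q=\emptyset$. Call a point a *candidate* if $Q$ does not $\delta$-dominate it. For each candidate, reveal $h_j$, and add the point to $Q$ if the value is $1$.

Every stored point of level $j$ is a candidate. Otherwise Invariant 1, applied to $Q$, shows that the algorithm would have removed it.

In order of arrival, the lifts of $Q$ form a $\delta$-ladder with their witnessing matrices. So $|Q|\le L$. By the Chernoff bound, there are more than $4bL$ candidates with probability at most $e^{-L}$. Even then there are only $O(\delta^{-d})$. ∎

**Choosing the cells.** For each power of two $r\in[1/2,\alpha]$, take a grid whose cells have diameter $r$. Let $K=O(1)$ bound the number of cells met by $k$ balls of radius $2r$. We run Algorithm 1 in the $K$ cells that most recently received a point. When a cell leaves this list, we erase its summary.

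On a query, we return all stored points that are alive.

**Theorem 2.** *For every $k$ and $\eta>0$ there is $d_0$ such that the following holds for each fixed $d\ge d_0$.*

*(a) Every finite subset of $\mathbb R^d$ has an $\epsilon$-coreset of size $O(\epsilon^{-(1-2^{-k}+\eta)d})$.*

*(b) In the model of Section 2, our algorithm always maintains an $\epsilon$-coreset of $P_N$. At every time, its expected space is $O(\epsilon^{-(1-2^{-k}+\eta)d}\log\alpha)$ words.*

*Proof.* We begin with (b). The space bound follows from Lemma 4 and Theorem 1, used with $\eta/2$ in dimension $d+1$. For large $d$, the remaining $\eta d/2$ absorbs the extra dimension and the factor $1/\delta$.

Suppose first that $r^*>0$, and take the scale with $r\le r^*<2r$. The window meets at most $K$ cells. So no cell was erased after receiving a point that is still alive.

Fix centers $c_1,\dots,c_k$, and let $p$ be an alive point farthest from them. In the coordinates of its cell, $|p-c_l|\ge1$ for all $l$. Hence the vectors $(-2c_l,1)/|\bar p-c_l|$ have norm $O(1)$.

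Use these vectors as the rows of a matrix, scale it by a constant, and round it to $\mathcal E$. Invariant 1 gives a stored point $q$, no older than $p$, such that for all $l$
$$|\bar q-c_l|^2-|\bar p-c_l|^2=(-2c_l,1)\cdot(\hat q-\hat p)\ge-O(\delta)\,|\bar p-c_l|.$$
Thus $q$ is alive, and $|q-c_l|\ge(1-O(\delta))|p-c_l|$ for all $l$. This is the coreset property.

If $r^*=0$, the window has at most $k$ distinct points. At scale $1/2$ each has its own cell, and its newest copy is stored.

For (a), use only the scale $r$. In each occupied cell, scan the points and keep those not $\delta$-dominated by the points already kept. In reverse order the kept points give a ladder, so there are at most $L$ of them. The computation above shows that they form a coreset. ∎

Any $c$-approximation for the coreset gives a $c(1+\epsilon)$-approximation for the window, after its radius is multiplied by $1+\epsilon$. Exhaustive search gives $c=1$ in linear space. Omitting the domination test gives the deterministic grid algorithm with $O(\epsilon^{-d}\log\alpha)$ words.

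## 5 The Lower Bound

One ball can separate a patch of diameter about $\sqrt\epsilon$ from the rest of a curved surface. The patch is nearly flat, so we can draw a smaller curved surface inside it and use a second ball there. Each ball halves the number of scales that remain.

**Lemma 5.** *Let $k\le d$ and $0<\epsilon<1$. There is a sequence $S(k,d,\epsilon)$ of $\Theta(\epsilon^{-\theta(k,d)})$ points in a bounded subset of $\mathbb R^d$ with the following property. Each point $p$ has vectors $n_1,\dots,n_k$ of norm $O(1)$ such that every later point $q$ satisfies, for some $l$ and a constant $c>0$,*
$$n_l\cdot(q-p)\le-c\,(\epsilon+|q-p|^2).\tag{3}$$
*The vector $n_l$ begins with $l-1$ zeros followed by a one. Moreover, there is a subset of size $\Omega(\epsilon^{-(1-2^{-k})d+2})$ in which every $q\ne p$ satisfies (3) for some $l$.*

*Proof.* For $k=0$, take a single point. For $k\ge1$, take all points
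$$p=(t-|v|^2,\ v),\qquad v=z+c_0\sqrt\epsilon\,w,$$
where

- $t$ ranges over a grid of spacing $\epsilon$ in $[1,2]$;
- $z$ ranges over a grid of spacing $\sqrt\epsilon$ in $[0,1]^{d-1}$;
- $w$ ranges over $S(k-1,d-1,\sqrt\epsilon)$.

The constant $c_0$ is chosen so that $c_0|w|\le1/4$. Order the points by decreasing $t$, then by $z$ in any fixed order, and then by $w$. The size is as claimed because $\theta(k,d)=(d+1)/2+\theta(k-1,d-1)/2$.

Put $n_1=(1,2v)$. For a later point $q$ with parameters $t',z',w',v'$,
$$n_1\cdot(q-p)=-(t-t')-|v-v'|^2,\qquad |q-p|^2=O\big(t-t'+|v-v'|^2\big).$$
This proves (3) if $t'<t$ or $z'\ne z$.

Otherwise $|q-p|^2=O(\epsilon)$, and by induction one of the vectors $n$ of $w$ has $n\cdot(w'-w)\le-\Omega(\sqrt\epsilon)$. Then $(0,n)\cdot(q-p)\le-\Omega(\epsilon)$. We take these vectors $(0,n)$ as $n_2,\dots,n_k$.

For the subset, fix $t$ at every level of the recursion. The order is then irrelevant. The exponent of the size is $\sum_{l=1}^k(d-l)/2^l\ge(1-2^{-k})d-2$. ∎

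Since $n_1\cdot p\ge1$, inequality (3) also holds with $l=1$ for all $q$ in a fixed ball $B_0$ around the origin, after decreasing $c$. We now normalize the $n_l$ to unit length and adjust $c$ again. Their mutual distances are bounded below by a constant.

**Lemma 6.** *Let $R=1/c$ and let $\epsilon$ be small. For each point $p$ of the sequence, there is a set $Y_p$ of $O(1)$ points, each of norm $O(1)$, such that:*

*(a) Some $k$ balls of radius $R$ cover $Y_p$ and every $q$ that satisfies (3) for some $l$. Their centers are at distance $R+c\epsilon/2$ from $p$.*

*(b) No $k$ balls of radius less than $R+c\epsilon/4$ cover $Y_p\cup\{p\}$.*

*Proof.* Put $c_l=p-(R+c\epsilon/2)n_l$. If (3) holds for $q$ and $l$, then
$$|q-c_l|^2\le|q-p|^2-2(\epsilon+|q-p|^2)+(R+c\epsilon/2)^2\le R^2.$$

Let $Y_p$ consist of the points $y_l=c_l-Rn_l$ and a $\rho$-net of each sphere of radius $R$ around a center $c_l$. Here $\rho$ is a small constant. This gives (a).

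Suppose that there is a cover as in (b). After enlargement by $\rho$, its balls cover all $k$ spheres. The Lusternik–Schnirelmann theorem [15] says that if at most $d$ closed sets cover a sphere in $\mathbb R^d$, then one of them contains two antipodal points. Hence for each $l$, one of the balls has its center within $O(\sqrt\rho)$ of $c_l$. These $k$ balls are distinct.

For $h\ne l$ we have $|y_l-c_h|\ge R|2n_l-n_h|-O(\epsilon)\ge R+\Omega(1)$. So $y_l$ lies in the $l$-th ball. The ball that contains $p$ therefore contains some $y_l$. This is impossible, as $|p-y_l|=2R+c\epsilon/2$. ∎

**Theorem 3.** *Fix $k,d\ge1$. Let $\epsilon$ be small, $\alpha\ge\epsilon^{-2}$, and $N\ge C\epsilon^{-\theta(k,d)}\log\alpha$ for a large constant $C$. Any sliding window algorithm that returns a $(1+\epsilon)$-approximation with probability at least $2/3$ uses $\Omega(\epsilon^{-\theta(k,d)}\log\alpha)$ bits, even in expectation.*

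*If $k\le d$, there are also point sets whose $\epsilon$-coresets all have size $\Omega(\epsilon^{-(1-2^{-k})d+2})$.*

*Proof.* We may change $\epsilon$ by a constant factor. By Lemma 6(a), a coreset of the subset in Lemma 5 must contain all its points. This proves the second statement.

For the first, suppose that $k\le d$. We reduce from the indexing problem, following the approach of Agarwal and Sharathkumar [3] for one center. Alice holds $n$ bits and sends one message, from which Bob must recover a bit of his choice. For any constant advantage, this takes $\Omega(n)$ bits [14].

Concatenate $\Theta(\log\alpha)$ scaled copies of $S(k,d,\epsilon)$. Each copy is smaller than the previous one by a large constant factor, so that all later copies lie in the scaled ball $B_0$ of an earlier copy. The last scale is a large multiple of $1/\epsilon$.

Alice has one bit for each point. She inserts the point if its bit is $1$, and the origin otherwise. Then she sends the memory state.

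To read the bit of $p$, Bob inserts the scaled set $Y_p$. He then inserts the origin until the position of $p$ is the oldest in the window. In the scale of $p$, Lemma 6 gives $r^*\le R$ if the bit is $0$, and $r^*\ge R+c\epsilon/4$ if it is $1$. So the returned radius reveals the bit.

Rounding all points to $\mathbb Z^d$ preserves half of this gap. With a small enough constant in the number of copies, all non-zero distances then lie in $[1,\alpha]$. Markov's inequality extends the bound to expected space.

If $k>d$, use the construction for $d$ centers, and let Bob add $k-d$ points far from each other and from everything else. ∎

## Appendices

### A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We use the double large sieve of Bombieri and Iwaniec [4], in the following form. If $\omega_i,u_j\in\mathbb R^d$ satisfy $|\omega_i|\le T$ and $|u_j|\le1$, where $T\ge1$, and $|z_i|\le1$, then
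$$\Big|\sum_{i\in I,\,j\in J}z_i\,e^{2\pi\mathrm i\,\omega_i\cdot u_j}\Big|^2\le O(T)^d\cdot\#\{(i,i'):\|\omega_i-\omega_{i'}\|_\infty\le1\}\cdot\#\{(j,j'):\|u_j-u_{j'}\|_\infty\le1/T\}.$$

Take $\omega_i=-E_i^{\mathsf T}\xi$ and $z_i=e^{-2\pi\mathrm i\,\omega_i\cdot u_i}$. The right side is at most $d^{O(d)}T^d|I||J|f_1f_2|X|^2$.

By repeated halving, the pairs $i\le j$ split into $O(1+\log|X|)$ families of rectangles $I\times J$. Each family has $\sum\sqrt{|I||J|}\le|X|$. Summing over the rectangles proves the lemma. ∎

*Proof of Lemma 2.* Fix $\psi\ge0$ on $\mathbb R^k$ with integral $1$, with $\widehat\psi$ supported in the unit ball, and with $\psi(v)=O(\exp(-|v|^{1/2}))$. The squared modulus of the Fourier transform of a suitable Gevrey bump function has these properties. Put
$$\rho(v)=\det\Lambda\int\psi(\Lambda(v-w))\,dm(w).$$

The first assumption gives a point $v$ with $|v|\le2M^{-t}$ and $\rho(v)\ge M^{-de-o(d)}$.

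Let $n=\lceil3de/t\rceil$. For large $d$ we have $2n\le gd-k-1$. By the second assumption and Fourier inversion, all derivatives of $\rho$ of order at most $2n$ are bounded by $M^{de+o(d)}$.

At $v$, the Taylor polynomial about $0$ of degree $n-1$ has error at most $M^{de-tn+o(d)}\le M^{-2de+o(d)}$. So one of its coefficients has absolute value at least $M^{-de-o(d)}$.

For a polynomial of degree less than $2n$ in $k$ variables, the maximum modulus on the unit ball is at least $2^{-O(n)}$ times its largest coefficient. Hence the Taylor polynomial of degree $2n-1$ has modulus at least $M^{-de-2n-o(d)}$ at some point $v'$ with $|v'|\le M^{-2}$. Its error there is at most $M^{de-4n+o(d)}$, which is much smaller because $2n\ge3de$. Therefore
$$[\rho(v')]\ge-e-6e/t\ge-8e/t.$$

Finally, $|\Lambda v'|\le1$, so
$$\rho(v')\le M^{O(1)}\Big(m\{|\Lambda w|\le M^\gamma\}+\exp(-M^{\gamma/2}/2)\Big).$$
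The last term is negligible since $d=M^{o(1)}$. ∎

### B Proof of Lemma 3

We use induction on $k$. The case $k=0$ is trivial.

The idea is to find a box, and to divide it into smaller boxes that each fix one row of $E$, in such a way that the division says almost nothing about $u$. Induction gives incidences inside the smaller boxes. These transfer to the larger box, where Lemma 2 applies.

We often *regularize*. Given a bounded number $q$ of partitions of a system, there is a large subset on which the non-empty cells of each partition have equal sizes, up to a factor $M^{o(d)}$.

To see this, sort the elements into $A=O(\log|X|)^q$ classes by the dyadic sizes of their cells, and keep the largest class. Then repeatedly delete any cell that retains less than a fraction $1/(2qA)$ of its original size. At most $|X|/(2A)$ elements are deleted.

**Step 0: Reduction.** Replacing $M$ by $M^t$, we may assume $t=1$. If $e\ge g/8$, the claim follows by restricting $u$ to a heaviest ball of radius $1/(2M)$.

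Otherwise let $s_0$ minimize $U_X(s,s)-(1+g/2)s$ on $[0,2]$. Then $s_0\le2e/g<1/4$. Zoom into a heaviest box of type $(s_0,s_0)$. The loss is at most $4e/g$, and it counts twice for pairs.

By (1), after renaming $g/2$ as $g$, it suffices to prove:

> If $U_X(s,s)\ge(1+g)s$ on $[0,7/4]$, then $[m_X\{|v|\le M^{-1.1}\}]=0$.

**Step 1: Local growth rates.** Fix $\eta>0$. Call a system $Y$ *admissible* if

- it arises from $X$ by finitely many zooms and passages to large subsets, with total loss less than $\eta$; and
- there are $w>5/4$ and $D>1+g/2$ such that $U_Y(s,s)\ge Ds$ on $[0,w]$.

Let $\mathcal K$ be the set of $(\mu,\nu)\in[0,1]^2$ for which some admissible $Y$ satisfies
$$U_Y(x,y)\ge\mu x+\nu y-o(x+y)\qquad\text{as }x,y\downarrow0.\tag{4}$$
Put $H(\lambda)=\sup_{\mathcal K}(\mu+\lambda\nu)$.

**Claim.** *Let $Y$ be admissible, $\lambda\in[1,1+g/100]$, $0<\kappa\le1$ and $h\ge1+0.8g$. Suppose that $h>H(\lambda)$, and that $U_Y(s,\lambda s)\ge(h-g\kappa/100)s$ for all small $s$. Then, for all small $\sigma$, every large subset $Y'$ of $Y$ has $U_{Y'}(\sigma,\lambda\sigma)\le(h+\kappa)\sigma$.*

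*Proof.* Suppose that this fails for $U=U_{Y'}$. Put $b=g\kappa\sigma/100$. By the theorems of Rademacher and Fubini, there is $c\in(0,b/2)$ such that $U$ is differentiable almost everywhere on the line $y=\lambda x+c$.

Let $\phi(x)=U(x,\lambda x+c)-hx$. Then $\phi(0)<b/2$ and $\phi(\sigma)>\kappa\sigma$. For each value in $(b/2,b)$, consider the last $x\le\sigma$ at which $\phi$ takes it. Since $\phi$ is Lipschitz, these $x$ do not form a null set.

Choose such an $x$ for which $U$ is differentiable at $(x,y)$, where $y=\lambda x+c$. We have $\phi\ge\phi(x)$ on $[x,\sigma]$, so the gradient $(\mu,\nu)$ satisfies $\mu+\lambda\nu\ge h$. Also $\sigma-x\ge\kappa\sigma/3$, because $\phi$ grows at rate at most $2$.

Zoom into a heaviest box of $Y'$ of type $(x,y)$, obtaining $Z$. By (1), $Z$ satisfies (4) with $(\mu,\nu)$, and
$$U_Z(s,s)\ge hs+\phi(x+s)-\phi(x)-gs/100.$$

We check that $Z$ is admissible. Fix a small $s_1$ that does not depend on $\sigma$.

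- For $s\le\sigma-x$, the right side is at least $(1+0.7g)s$.
- For $\sigma-x\le s\le s_1$, we have $\phi(x+s)\ge-b-gs/100$ and $\phi(x)\le b\le3gs/100$. The same bound follows.
- For $s_1\le s\le w$, we have $U_Z(s,s)\ge Ds-3\sigma$.

The loss of the zoom is at most $3\sigma$. So $Z$ is admissible when $\sigma$ is small. Then $H(\lambda)\ge h$, a contradiction. ∎

Take $Y=X$, $\lambda=1$, $h=1+0.9g$ and $\kappa=g/20$. The conclusion of the Claim is then false, so $H(1)\ge1+0.9g$.

The function $H$ is convex and non-decreasing. Fix a point $\lambda\in(1,1+g/200)$ at which it is differentiable.

We now choose parameters in this order:

1. a large integer $K$;
2. a small $\zeta>0$;
3. a pair $(\mu,\nu)\in\mathcal K$ within $\zeta^2$ of a maximizer of $\mu+\lambda\nu$ on the closure of $\mathcal K$, together with its system $Y$;
4. a sufficiently small $\sigma>0$.

The notation $o(\zeta)$ refers to $\zeta\to0$ with $K$ fixed.

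We have $\mu+\nu\ge1+0.8g$. By differentiability, $H(\lambda')=\mu+\lambda'\nu+o(\zeta)$ for $\lambda'\in[\lambda,\lambda+\zeta]$. Apply the Claim at $\lambda'$, with $h-H(\lambda')$ and $\kappa$ both positive and $o(\zeta)$. Its threshold for $\sigma$ is uniform in $\lambda'$. For every large subset $Y'$ of $Y$, we get
$$U_{Y'}(\sigma,y)\le\mu\sigma+\nu y+o(\zeta)\sigma\qquad\text{for }\lambda\sigma\le y\le(\lambda+\zeta)\sigma.\tag{5}$$
On the other hand, (4) gives
$$U_Y(x,y)\ge\mu x+\nu y-o(\zeta)\sigma\qquad\text{for }x,y=O_K(\sigma).\tag{6}$$

**Step 2: Tight shapes.** We may take shapes to be positive definite. We write $\Gamma\preceq\Theta$ if $|\Gamma v|=O(|\Theta v|)$ for all $v$, and identify shapes that are comparable in both directions. They form a lattice, with
$$\Gamma\vee\Theta=(\Gamma^2+\Theta^2)^{1/2},\qquad\Gamma\wedge\Theta=(\Gamma^{-2}+\Theta^{-2})^{-1/2}.$$
Taking determinants gives
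$$y(\Gamma\vee\Theta)+y(\Gamma\wedge\Theta)=y(\Gamma)+y(\Theta).\tag{7}$$

Let $\mathcal P(x,\Gamma)$ be the partition into grid cells of diameter $1$ in the coordinates $(M^xu,\Gamma E)$. Let $n(x,\Gamma)$ be the exponent $[\,\cdot\,]$ of the number of its cells that meet the current large subset of $Y$. Then $n(x,\Gamma)\ge U_Y(x,y(\Gamma))$.

Call $\Gamma$ *tight* if
$$n(\sigma,\Gamma)\le\mu\sigma+\nu y(\Gamma)+o(\zeta)\sigma.$$
Tightness persists in large subsets. Each of the following two statements holds after passing to a large subset.

*(i) There is a tight shape of any given depth $y\in[\lambda\sigma,(\lambda+\zeta)\sigma]$.*

Repeatedly remove a heaviest box of type $(\sigma,y)$ until half of the elements are gone. By (5), the number of boxes used satisfies the required bound. Up to constant factors there are only $M^{O(1)}$ shapes. Keep the one that accounts for the most elements.

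*(ii) Joins and meets of tight shapes of depth $O_K(\sigma)$ are tight.*

Regularize for the four partitions involved. Each value of $n$ is then the normalized entropy of the cell of a random element. Up to $M^{o(d)}$ possibilities, the cells for $\Gamma$ and $\Theta$ together determine the cell for the join. In the same sense, each of them determines the cell for the meet. Submodularity of entropy gives
$$n(\sigma,\Gamma\vee\Theta)+n(\sigma,\Gamma\wedge\Theta)\le n(\sigma,\Gamma)+n(\sigma,\Theta).$$
Now use (6) and (7).

**Step 3: A chain of tight shapes.** We build tight shapes $\Gamma_1\preceq\dots\preceq\Gamma_K$ whose consecutive depths differ by at least $c_K\zeta\sigma$, where $c_K>0$ depends only on $K$.

Suppose that we have $q$ such shapes, and put $\Gamma_0=I$. The $q$ gaps $y(\Gamma_{j+1})-y(\Gamma_j)$ have at most $2^q$ subset sums. By (i), choose a tight $\Theta$ whose depth is at least $2^{-q-2}\zeta\sigma$ away from all of these sums. Put
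$$\Delta_j=\Gamma_j\vee(\Theta\wedge\Gamma_{j+1})\quad(0\le j<q),\qquad\Delta_q=\Gamma_q\vee\Theta.$$
These shapes are tight by (ii), since joining with $\Gamma_0$ changes nothing. Also $\Gamma_j\preceq\Delta_j\preceq\Gamma_{j+1}$ for $j<q$.

By (7), $y(\Delta_j)-y(\Gamma_j)=y(\Theta\wedge\Gamma_{j+1})-y(\Theta\wedge\Gamma_j)$, where for $j=q$ the first term is $y(\Theta)$. These differences add up to $y(\Theta)$.

By the choice of $\Theta$, some difference is at least $2^{-q-2}\zeta\sigma/(q+2)$ away both from $0$ and, if $j<q$, from the whole gap. We insert that $\Delta_j$ into the chain.

This completes the construction. Put $t=c_K\zeta\sigma/k$. From now on, errors $o(\zeta)\sigma$ are $o(t)$.

**Step 4: The initial estimate.** Consider the partitions $\mathcal P(\sigma,\Gamma_j)$ and $\mathcal P(\sigma+t,\Gamma_j)$. Refine each one by the coarser ones, so that they are nested. This changes no exponent. Then regularize for all of them.

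The numbers $\chi_j=n(\sigma+t,\Gamma_j)-n(\sigma,\Gamma_j)$ lie in $[0,t]$. So for some $l$,
$$\chi_l-\chi_{l+1}\le t/(K-1).$$

Zoom into a cell of $\mathcal P(\sigma,\Gamma_l)$ to obtain a system $Z$. Within $Z$, call the cells of $\mathcal P(\sigma,\Gamma_{l+1})$ *children*, and the cells of $\mathcal P(\sigma+t,\Gamma_l)$ *position classes*.

Regularize $Z$ for the children, the position classes and their intersections. Also regularize for the grids of side $M^{-s}$ in the variable $u$, for all multiples $s\le2$ of $\zeta t$. A large regular subset of a regular set has the same exponents. Hence:

- each position class has $|Z|M^{-d\chi_l+o(d)}$ elements;
- each position class contains at most $|C|M^{-d\chi_{l+1}+o(d)}$ elements of a child $C$.

Call an element *early* if it lies in the first half, rounded up, of its position class. Consider the children in which at least a quarter of the elements are early. Together they contain at least a third of $Z$.

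Let $C$ be such a child, and zoom into its early elements. In the coordinates of $Z$, the shape of $C$ has depth at least $kt$. So after rotations, the zoom stretches one row by at least $M^{t-o(1)}$. By (1), that row contributes at most $M^{-t+o(1)}$ to $F^Z_{ij}$.

Delete that row. A box for the remaining $k-1$ rows gives a box of the same type for all $k$ rows, up to constant factors. By tightness and (6), the remaining system has $U(s,s)\ge(1+0.8g)s-o(t)$ for $s\le2t$.

By the induction hypothesis, $C$ contains at least $|C|^2M^{-d\cdot o(t)-o(d)}$ pairs $i\le j$ with $j$ early and $|F^Z_{ij}|\le M^{-t+o(1)}$.

In such a pair, we may replace $j$ by any $j'\ge j$ in its position class. This changes $F^Z_{ij}$ by at most $M^{-t}$, and at least half of the class is available. By the two size estimates above, the number of pairs grows by a factor of at least
$$\frac{|Z|}{|C|}\,M^{-d(\chi_l-\chi_{l+1})-o(d)}.$$
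Summing over the children gives
$$[m_Z\{|v|\le M^{-t/2}\}]\ge-\frac{t}{K-1}-o(t).\tag{8}$$

**Step 5: Passing to the fine scale.** We have
$$U_Z(s,s)\ge(1+g/2)s-o(t)\qquad\text{for }0\le s\le5/4.$$
For $s$ below a threshold independent of $\sigma$, this follows from (1), (4) and the tightness of $\Gamma_l$. For larger $s$ it follows from the admissibility of $Y$, since the zoom has loss $O_K(\sigma)$.

Let $|\xi|=M^s$ with $0\le s\le5/4$, and take the smallest valid $f_1,f_2$ in Lemma 1. By regularity, the vectors $u_i$ are covered by $M^{d\cdot o(t)+o(d)}/f_1$ balls of radius $M^{-s}$. Within one such ball, the elements counted by $f_2$ lie in $M^{o(d)}$ boxes of type $(s,s)$. So $[f_1f_2]\le-U_Z(s,s)+o(t)$, and Lemma 1 gives
$$|\widehat{m_Z}(\xi)|\le M^{d\cdot o(t)+o(d)}\,|\xi|^{-gd/4}.$$

Together with (8), this lets us apply Lemma 2 when $K$ is large and $\zeta$ is small. We use $\Lambda=M^{5/4}I$, $\gamma=1/8$ and $e=2t/(K-1)$, with $t/2$ and $g/4$ in place of $t$ and $g$. The result is
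$$[m_Z\{|v|\le M^{-9/8}\}]\ge-32/(K-1).$$

For small $\sigma$, the total loss from $X$ to $Z$ is less than $\eta$. So (1) gives
$$[m_X\{|v|\le M^{-1.1}\}]\ge-2\eta-32/(K-1).$$
Since $\eta$ and $K$ were arbitrary, the lemma follows. ∎
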